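\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}_D}
\newcommand{\hs}{\hat s}
\newcommand{\TV}{\mathcal{D}_{TV}(\pi'\|\pi)}
\newcommand{\eps}{\epsilon_D^{\pi'}}

\title{A Short Proof of the State-wise Maximum Cost Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe reinforcement learning needs to predict the cost of a new policy from data collected by an old one. For the largest cost in an episode, such a prediction is supplied by the main theorem of State-wise Constrained Policy Optimization (SCPO). Its published proof uses four lemmas on discounted problems and a limit in the discount factor. We prove the theorem, with the same constant, from one telescoping sum and the scalar inequality $\prod_t(1-u_t)\ge 1-\sum_t u_t$. The proof does not compare state distributions, construct a coupling, or use the value function of the new policy. It also lowers the horizon factor from $2(H+1)$ to $2H$, which we show is optimal.
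\end{abstract}

\section{Introduction}

In many applications of reinforcement learning, a single unsafe step ruins an episode. The quantity to control is then the largest cost along the trajectory. \citet{zhao2024} express this maximum as an undiscounted sum of increments in a \emph{Maximum Markov decision process} (MMDP). Their main theorem bounds the change in its expectation by an advantage term and a divergence penalty, both averaged over the states visited by the old policy. Their algorithm SCPO is built on this bound.

Proofs of such bounds usually begin with the telescoping sum of \citet{kakade2002}, which writes the change in return as an expectation under the new policy. The work lies in passing to the old policy. Existing proofs do so with a second analysis of the dynamics, which follows two state distributions, two coupled trajectories, or two value functions through time.

Our key observation is that an inequality between numbers can replace this second analysis. Subtract the total advantage of an episode from its obvious upper bound. The result is nonnegative, so we only need to know how much probability each trajectory can \emph{lose} when the policy changes. That probability is a product, and the relative loss of a product is at most the sum of the relative losses of its factors. The expectation of this sum is exactly the divergence in the theorem. Appendix~\ref{app:main} gives the complete proof in three displayed steps.

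\section{Related Work}

\subsection{Discounted Bounds}

\paragraph{State Distributions}
\citet{schulman2015} couple two policies and compare their expected advantages at each time step, obtaining a bound in terms of the largest divergence over all states. \citet{achiam2017} obtain the average divergence from a perturbation identity for $(I-\gamma P_\pi)^{-1}$, and \citet{dai2021} refine that estimate with ergodicity coefficients. We keep their common first step, the telescoping sum, but do not estimate any state distribution.

\paragraph{Value Functions}
The shortest earlier route that we know is that of \citet[Lemma~5]{tomczak2019}. They express the error of the advantage term exactly through $(\pi'-\pi)(Q^{\pi'}-Q^\pi)$, and recover earlier bounds from this identity. The method carries over to a finite horizon. There it takes one telescoping argument to obtain the identity and another to bound $Q^{\pi'}-Q^\pi$ at every state-action pair. Our proof telescopes once and never introduces $Q^{\pi'}$.

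\subsection{Finite-Horizon Bounds}

\paragraph{State Distributions}
\citet{zhao2024} adapt the matrix argument of \citet{achiam2017} and then let $\gamma\to1$. The limit can be avoided. The telescoping sum is valid without discounting \citep[Lemma~1]{agnihotri2024}, and \citet{xie2026} bound the shift of the state distribution at each time by the accumulated policy divergence, then rearrange the resulting double sum. We treat the whole episode at once.

\paragraph{Trajectory Probabilities}
\citet{qi2026} and \citet{li2025} expand the likelihood ratio of a trajectory into an exact sum and bound the divergence of the remaining trajectory in each term. Their constants involve the size of the reward, where SCPO needs the expected advantage. We use only a lower bound on the ratio. The idea that such a bound suffices, and that it may vary with the trajectory and be averaged afterwards, is known in cryptography as the H-coefficient technique \citep{patarin2008} and the expectation method \citep{hoang2016}. The scalar inequality is Weierstrass's product inequality, and it plays the role of the union bound in a coupling argument. None of these ingredients is new. Our contribution is to combine them into a direct proof of the SCPO bound.

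\section{Problem Formulation}

\subsection{Preliminaries}

We follow the notation of \citet{zhao2024}. An episode has decision times $t=0,\dots,H$. The initial distribution and the transition kernel $P$ do not depend on the policy. We write $\E_\pi$ for expectation over the trajectory $\tau$ when actions are drawn from $\pi$. An episode that ends early is padded with a cost-free absorbing state at which all policies agree. As in the original theorem, the expectations involved are understood to be finite; bounded costs suffice. We use the notation of discrete spaces, and Appendix~\ref{app:main} also covers continuous ones.

\subsection{Maximum Markov Decision Process}
\label{sec:mmdp}

Fix a cost function $C$. The MMDP has states $\hs_t=(s_t,M_t)$, where $M_t$ records the running maximum of the cost:
\[
M_0=0,\qquad D(\hs_t,a_t,\hs_{t+1})=\max\{C(s_t,a_t,s_{t+1})-M_t,\,0\},\qquad M_{t+1}=M_t+D(\hs_t,a_t,\hs_{t+1}).
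\]
Policies act on these augmented states. The expected maximum state-wise cost and the visitation measure are
\[
\J(\pi)=\E_\pi\Big[\sum_{t=0}^H D(\hs_t,a_t,\hs_{t+1})\Big],\qquad
\bar d^\pi(\hs)=\sum_{t=0}^H P(\hs_t=\hs\mid\pi).
\]
The measure $\bar d^\pi$ is not normalized, so $\E_{\hs\sim\bar d^\pi}[f(\hs)]$ means $\E_\pi[\sum_{t=0}^H f(\hs_t)]$. The divergence of two policies at a state is
\begin{equation}
\label{eq:tv}
\TV[\hs]=\frac12\sum_a\big|\pi'(a|\hs)-\pi(a|\hs)\big|=\sum_a\max\{\pi(a|\hs)-\pi'(a|\hs),\,0\}.
\end{equation}
The two sums agree because both policies have total mass one.

The process stops after step $H$, a convention that \citet[Appendix~B]{zhao2024} write as $P_\pi^{H+1}=0$. Any finite-horizon problem has this form once the time is included in the state. The value $V_D^\pi(\hs)$ is the expected sum of the remaining increments under $\pi$, and the advantage $A_D^\pi=Q_D^\pi-V_D^\pi$ is
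\begin{equation}
\label{eq:adv}
A_D^\pi(\hs,a)=\E_{\hs'\sim P(\cdot|\hs,a)}\big[D(\hs,a,\hs')+V_D^\pi(\hs')-V_D^\pi(\hs)\big].
\end{equation}
The main proof uses only two properties of the value function:
\begin{equation}
\label{eq:ends}
\E\big[V_D^\pi(\hs_0)\big]=\J(\pi),\qquad V_D^\pi(\hs_{H+1})\ge0.
\end{equation}
The second is an equality under the stopping convention. Appendix~\ref{app:horizon} explains what happens without that convention.

\section{State-wise Maximum Cost Bound}

We begin with the main result, which is Theorem~1 of \citet{zhao2024}.

\begin{theorem}[State-wise Maximum Cost Bound]
\label{thm:main}
Let $\pi$ and $\pi'$ be arbitrary policies, and put $\eps=\sup_{\hs}\big|\E_{a\sim\pi'}[A_D^\pi(\hs,a)]\big|$. Then
\begin{equation}
\label{eq:main}
\J(\pi')-\J(\pi)\le
\underset{\substack{\hs\sim\bar d^\pi\\ a\sim\pi'}}{\E}
\Big[A_D^\pi(\hs,a)+2(H+1)\,\eps\,\TV[\hs]\Big].
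\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. It invokes no outside result, and the two policies need not have the same support.

Next, we determine the best horizon factor. The initial state has the same distribution under both policies, so one of the $H+1$ steps contributes no error. This saving is also visible in the step-by-step accounting of \citet{xie2026}. An example shows that nothing more can be saved.

\begin{proposition}[Optimal Horizon Factor]
\label{prop:sharp}
Inequality~\eqref{eq:main} holds with $2H$ in place of $2(H+1)$. For each $H\ge1$, no smaller factor is valid for all MMDPs and all pairs of policies.
\end{proposition}

This is proved in Appendix~\ref{app:sharp}.

\section{Comparison Analysis}

Every route in Table~\ref{tab:routes} uses a telescoping sum or its matrix equivalent. The table lists what each needs in addition to reach a bound of the form~\eqref{eq:main}.

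\begin{table}[ht]
\centering
\small
\caption{Work remaining after the first telescoping sum. The coupling and value function routes were published for discounted problems and must be adapted to the present setting.}
\label{tab:routes}
\medskip
\begin{tabular}{p{0.37\linewidth}p{0.55\linewidth}}
\toprule
\textbf{Route} & \textbf{Further steps}\\
\midrule
Matrices \citep{zhao2024} & Resolvent identity; norm bounds for the inverse and the perturbation; H\"older's inequality; limit $\gamma\to1$.\\[3pt]
State distributions \citep{xie2026} & Bound on the distribution shift at every time; H\"older's inequality; rearrangement of a double sum.\\[3pt]
Coupling \citep{schulman2015} & Maximal coupling of actions; joint law of two trajectories; bound on the probability of disagreement.\\[3pt]
Value functions \citep{tomczak2019} & Second telescoping sum with the policies exchanged; uniform bound on $Q^{\pi'}-Q^\pi$; H\"older's inequality.\\[3pt]
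This paper & $\prod_t(1-u_t)\ge1-\sum_tu_t$, summed with nonnegative weights.\\
\bottomrule
\end{tabular}
\end{table}

One could also shorten the earlier proofs by quoting the known fact that the total variation between trajectory distributions is at most the sum of the expected one-step divergences. That would move the work into the quoted lemma. Our proof does not assume it: the one-line inequality~\eqref{eq:product} does all of that work.

\section{Conclusion and Future Work}

The SCPO cost bound follows from one telescoping sum and one product inequality. After the telescoping, the only fact used about the dynamics is that they contribute the same factors to the probability of a trajectory under either policy.

\paragraph{Limitation and future work}
Like the original theorem, our result concerns exact advantages and expected costs, and it does not address sampling error in the algorithm. Proposition~\ref{prop:sharp} shows that a smaller horizon factor would require further assumptions. Since the proof needs only the range of the total advantage of an episode, conditions that narrow this range are a natural place to look.

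\begin{thebibliography}{99}
\small

\bibitem[Achiam et~al.(2017)]{achiam2017}
J.~Achiam, D.~Held, A.~Tamar, and P.~Abbeel. Constrained policy optimization. In \emph{ICML}, 2017. arXiv:1705.10528.

\bibitem[Agnihotri et~al.(2024)]{agnihotri2024}
A.~Agnihotri, R.~Jain, D.~Ramachandran, and S.~Singla. e-COP: Episodic constrained optimization of policies. In \emph{NeurIPS}, 2024. arXiv:2406.09563.

\bibitem[Dai and Gluzman(2021)]{dai2021}
J.~G. Dai and M.~Gluzman. Refined policy improvement bounds for MDPs. arXiv:2107.08068, 2021.

\bibitem[Hoang and Tessaro(2016)]{hoang2016}
V.~T. Hoang and S.~Tessaro. Key-alternating ciphers and key-length extension: Exact bounds and multi-user security. In \emph{CRYPTO}, 2016.

\bibitem[Kakade and Langford(2002)]{kakade2002}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[Li et~al.(2025)]{li2025}
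Y.~Li, J.~Liu, J.~Xu, Y.~Tong, Z.~Li, Q.~Liu, and B.~Wang. Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075, 2025.

\bibitem[Patarin(2008)]{patarin2008}
J.~Patarin. The ``coefficients H'' technique. In \emph{Selected Areas in Cryptography}, 2008.

\bibitem[Qi et~al.(2026)]{qi2026}
P.~Qi, X.~Zhou, Z.~Liu, T.~Pang, C.~Du, M.~Lin, and W.~S. Lee. Rethinking the trust region in LLM reinforcement learning. In \emph{ICML}, 2026. arXiv:2602.04879.

\bibitem[Schulman et~al.(2015)]{schulman2015}
J.~Schulman, S.~Levine, P.~Moritz, M.~Jordan, and P.~Abbeel. Trust region policy optimization. In \emph{ICML}, 2015. arXiv:1502.05477.

\bibitem[Tomczak et~al.(2019)]{tomczak2019}
M.~B. Tomczak, D.~Kim, P.~Vrancx, and K.-E. Kim. Policy optimization through approximate importance sampling. arXiv:1910.03857, 2019.

\bibitem[Xie et~al.(2026)]{xie2026}
Z.~Xie, L.~L. Zhang, Z.~Xie, and M.~Yang. Trust region policy distillation. arXiv:2607.04751, 2026.

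\bibitem[Zhao et~al.(2024)]{zhao2024}
W.~Zhao, R.~Chen, Y.~Sun, F.~Li, T.~Wei, and C.~Liu. State-wise constrained policy optimization. \emph{Transactions on Machine Learning Research}, 2024. arXiv:2306.12594.

\end{thebibliography}

\appendix

\section{Proof for Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Let $G(\tau)=\sum_{t=0}^H\E_{a\sim\pi'}[A_D^\pi(\hs_t,a)]$ and $B=(H+1)\eps$. Then $|G|\le B$, and the advantage term in~\eqref{eq:main} is $\E_\pi[G]$. Along a trajectory of $\pi'$ the values in~\eqref{eq:adv} telescope, so~\eqref{eq:ends} gives
\begin{equation}
\label{eq:telescope}
\E_{\pi'}[G]=\E_{\pi'}\Big[\sum_{t=0}^H D(\hs_t,a_t,\hs_{t+1})+V_D^\pi(\hs_{H+1})-V_D^\pi(\hs_0)\Big]\ge\J(\pi')-\J(\pi).
\end{equation}

Let $u_t=\max\{1-\pi'(a_t|\hs_t)/\pi(a_t|\hs_t),\,0\}\in[0,1]$, with $u_t=0$ if the denominator vanishes. The probabilities $p(\tau)$ and $p'(\tau)$ of a trajectory under $\pi$ and $\pi'$ differ only in their policy factors, and $\pi'(a_t|\hs_t)\ge(1-u_t)\,\pi(a_t|\hs_t)$. Hence
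\begin{equation}
\label{eq:product}
p'(\tau)\ge p(\tau)\prod_{t=0}^H(1-u_t)\ge p(\tau)-p(\tau)\sum_{t=0}^H u_t,
\end{equation}
by repeated use of $(1-x)(1-y)\ge1-x-y$ for $x,y\ge0$.

Both $p$ and $p'$ sum to one, and $0\le B-G\le2B$. Therefore~\eqref{eq:product} gives
\begin{equation}
\label{eq:sum}
\E_{\pi'}[G]-\E_\pi[G]=\sum_\tau\big(p(\tau)-p'(\tau)\big)\big(B-G(\tau)\big)\le2B\,\E_\pi\Big[\sum_{t=0}^H u_t\Big].
\end{equation}
By~\eqref{eq:tv}, $\E_\pi[u_t\mid\hs_t]=\TV[\hs_t]$. Thus~\eqref{eq:telescope} and~\eqref{eq:sum} yield~\eqref{eq:main}.
\end{proof}

\paragraph{Continuous spaces}
On standard Borel spaces, read $\pi(a|\hs)$ and $\pi'(a|\hs)$ as densities with respect to the policy $(\pi+\pi')/2$. Then $p=\prod_t\pi(a_t|\hs_t)$ and $p'=\prod_t\pi'(a_t|\hs_t)$ are densities with respect to the trajectory distribution of that policy. Sums over actions and trajectories become integrals, and the proof is otherwise unchanged.

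\section{Proof for Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
The term $t=0$ of $G$ depends only on $\hs_0$, so it cancels in $\E_{\pi'}[G]-\E_\pi[G]$. We may therefore omit it in~\eqref{eq:sum} and take $B=H\eps$ there. This gives the factor $2H$.

For optimality, take actions in $\{0,1\}$ and let $s_t$ be the list of past actions. The cost is zero before step $H$, and at step $H$ it equals
\[
H+(2a_0-1)(a_1+\dots+a_H)\ge0.
\]
Let $\pi$ always play $0$. Let $\pi'$ play $1$ at step $0$, and play $1$ with probability $\eta\in(0,1)$ at each later step. Then $\J(\pi')-\J(\pi)=H\eta$.

At a nonterminal state $(s,M)$ with $M\ge0$, we have $Q_D^\pi((s,M),a)=\max\{c-M,0\}$, where $c$ is the final cost obtained by playing $a$ now and $0$ afterwards. Switching $a$ from $0$ to $1$ leaves $c$ unchanged at step $0$, and changes it by $2a_0-1$ at later steps. So $|\E_{a\sim\pi'}[A_D^\pi(\hs,a)]|\le\eta$ at every state. On the trajectory of $\pi$, this expected advantage is $0$ at step $0$ and $-\eta$ at each of the other $H$ steps. Consequently
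\[
\eps=\eta,\qquad \E_\pi[G]=-H\eta,\qquad \E_{\hs\sim\bar d^\pi}\big[\TV[\hs]\big]=1+H\eta.
\]
If~\eqref{eq:main} holds with a factor $K$ in place of $2(H+1)$, then $H\eta\le-H\eta+K\eta(1+H\eta)$. Thus $K\ge2H/(1+H\eta)$, and letting $\eta\to0$ gives $K\ge2H$.
\end{proof}

\section{The Horizon Convention}
\label{app:horizon}

\citet{zhao2024} write their value functions without a time index. Suppose that the stopping convention of Section~\ref{sec:mmdp} is dropped, and that $V_D^\pi$ and $Q_D^\pi$ count $H+1$ fresh steps from every state. Then~\eqref{eq:adv} and $Q_D^\pi-V_D^\pi$ can differ, so the theorem has two readings.

The first takes~\eqref{eq:adv} as the advantage. This is the expression used in their proof and estimated by their algorithm. Since $D\ge0$, both properties in~\eqref{eq:ends} still hold, and Appendix~\ref{app:main} proves the theorem without change.

The second takes $Q_D^\pi-V_D^\pi$, and under it the statement is false. Let $H=1$, start at $x$, and let the state move $x\to y\to z\to z$ whatever the action $a\in\{0,1\}$. The cost is $0$ at $x$, $a$ at $y$, and $1$ at $z$. Let $\pi$ always play $0$ and $\pi'$ always play $1$. When the second action is $0$, the largest cost in two steps is $0$ from $x$ and $1$ from $y$ or $z$, regardless of the first action. Hence $Q_D^\pi-V_D^\pi$ vanishes identically, and so does the right side of~\eqref{eq:main}, while $\J(\pi')-\J(\pi)=1$. The stopping convention, which the original proof also adopts, excludes this example.

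\end{document}
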